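\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\outf}{out}
\DeclareMathOperator{\inflow}{in}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{How Short a Path Can Be Found in Sublinear Time in an Expander?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Any two nodes of an $n$-node expander can be connected by a path in about $\sqrt n$ time. We ask how short this path can be made, for every pair of nodes, when the degree $d$ is constant. We give a randomized $\widetilde O(\sqrt n)$ time algorithm whose paths match the Chebyshev bound on the diameter, including its leading constant. In terms of the spectral gap $\gamma$, their length is $O(\ln(n)/\sqrt\gamma)$, where random walks give $O(\ln(n)/\gamma)$. The algorithm follows a flow built from two personalized PageRank vectors. It also yields a tradeoff between time and stretch for $(n,d,\lambda)$-graphs, and we prove that the exponent in this tradeoff is optimal when $\lambda=2\sqrt{c(d-c)}$ for an integer $2\le c<d/2$. As $\lambda$ decreases to the Ramanujan bound $2\sqrt{d-1}$, the optimal exponent for stretch $\sigma$ tends to $\max\{1/2,1/\sigma\}$. For any fixed $\lambda$ above that bound, deterministic algorithms need linear time to find any path at all.
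\end{abstract}

\section{Introduction}
Finding a path between two given nodes $s$ and $t$ of a graph may require reading most of the graph. Alon, Gr\o nlund, J\o rgensen and Larsen~\cite{AGJL} showed that expansion removes this obstacle. They consider $(n,d,\lambda)$-graphs, that is, simple $d$-regular graphs on $n$ nodes whose adjacency eigenvalues $d=\lambda_1\ge\dots\ge\lambda_n$ satisfy $|\lambda_i|\le\lambda$ for $i\geq 2$, and they analyse two algorithms. The first is bidirectional breadth first search (BFS). When $\lambda$ is close to the Ramanujan bound $2\sqrt{d-1}$, it finds a shortest path in roughly $\sqrt n$ time for \emph{most} pairs $s,t$. The second combines BFS with random walks. When $\lambda\le d/2$, it connects \emph{every} pair by a path of length $O(\lg_{d/\lambda}n)$ after visiting $O(\sqrt n)$ nodes. They also prove that $\Omega(\sqrt n)$ queries are needed to find any path in a random regular graph of constant degree.

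Other work has the same two flavours. Bl\"asius and Wilhelm~\cite{BW} give conditions on the BFS layers around $s$ and $t$ under which bidirectional BFS is sublinear. Peng and Wang~\cite{PW} use random walks to give local access to a spanning tree of depth $O(\ln(n)/\Phi^2)$ in bounded degree graphs of conductance $\Phi$, with $\widetilde O(\sqrt n/\Phi^2)$ probes.

The length guarantees that hold for every pair are thus bounds on the mixing time. They are not tied to $\dist(s,t)$, and they can be much larger than the diameter. In this work we ask what path length can be guaranteed for every pair with a given number of queries. The answer is expressed in the parameters
\[
\gamma=1-\lambda/d,\qquad \theta=\arccosh(d/\lambda),\qquad \alpha=\frac{2\theta}{\ln(d-1)}.
\]
Throughout, $d\ge3$ is a constant, $n$ is large, and the algorithm knows $n$, $d$ and $\lambda$. It has random access to the adjacency lists, and arithmetic and sampling have unit cost.

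\paragraph{Matching the Diameter Bound.}
An argument with Chebyshev polynomials shows that an $(n,d,\lambda)$-graph has diameter at most $\ln(2n)/\theta+1$~\cite{LPS,CFM}. This improves on $\lg_{d/\lambda}n$, and quadratically so in the gap: for small $\gamma$ we have $\theta\approx\sqrt{2\gamma}$, while $\ln(d/\lambda)\approx\gamma$. The argument uses polynomials with coefficients of both signs, so it does not describe a distribution of paths to sample from. Our main algorithmic result is that such short paths can nevertheless be found in about the time needed to find any path.

\begin{theorem}\label{thm:diam}
Fix $d\ge3$. There is a randomized algorithm that, for every $(n,d,\lambda)$-graph with $\lambda<d$ and every pair of nodes $s,t$, returns an $s$-$t$ path of length at most
\[
\left(1+O\left(\frac1{\ln\ln n}\right)\right)\frac{\ln n}{\theta}
\]
in expected time $\sqrt n\cdot(\ln(n)/\gamma)^{O(1)}$. The hidden constants depend only on $d$.
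\end{theorem}

The proof applies equally to lazy walks on irregular graphs. There it replaces the $\Phi^{-2}$ of random walks by $\Phi^{-1}$.

\begin{corollary}\label{cor:cond}
In an $n$-node graph of maximum degree $O(1)$ and conductance at least a given $\Phi>0$, a path of length $O(\ln(n)/\Phi)$ between any two nodes can be found in expected time $\sqrt n\cdot(\ln(n)/\Phi)^{O(1)}$.
\end{corollary}

\paragraph{Time versus Stretch.}
An $s$-$t$ path has \emph{stretch} $\sigma$ if its length is at most $\sigma\cdot\dist(s,t)$. Given more time, the same algorithm achieves any stretch above $1$. Define
\[
E(\alpha,\sigma)=\max\left\{\frac12,\ \frac1{1+\alpha(\sigma-1)}\right\}.
\]

\begin{theorem}\label{thm:stretch}
Fix $d\ge3$, $2\sqrt{d-1}\le\lambda<d$ and $\sigma>1$. There is a randomized algorithm that, for every $(n,d,\lambda)$-graph and every pair of nodes $s,t$, returns an $s$-$t$ path of stretch $\sigma$ in expected time $n^{E(\alpha,\sigma)+o(1)}$.
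\end{theorem}

For Ramanujan graphs we have $\alpha=1$. Stretch $\sigma\in(1,2]$ then takes time $n^{1/\sigma+o(1)}$.

\paragraph{Lower Bounds.}
Our lower bounds count \emph{node-incidence queries} as in~\cite{AGJL}. Such a query names any node and reveals all its edges. For an integer $1\le c<d/2$, put
\[
\Lambda_c=2\sqrt{c(d-c)},\qquad \alpha_c=\lg_{d-1}\frac{d-c}{c}.
\]
Since $\cosh(\frac12\ln\frac{d-c}{c})=d/\Lambda_c$, the number $\alpha_c$ is exactly the value of $\alpha$ at $\lambda=\Lambda_c$.

\begin{theorem}\label{thm:lb}
Fix $d\ge3$, an integer $1\le c<d/2$, $\sigma\ge1$, and $\lambda\in[\Lambda_c,d)$ with $\lambda>2\sqrt{d-1}$. Let $n$ be even. A randomized algorithm that, for every $(n,d,\lambda)$-graph and every pair $s,t$, returns an $s$-$t$ path of stretch $\sigma$ with probability at least $2/3$, must make $\Omega(n^{E(\alpha_c,\sigma)})$ node-incidence queries.
\end{theorem}

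In particular, exact shortest paths for every pair need $\Omega(n)$ queries. Comparing the last two theorems gives the following.

\begin{corollary}\label{cor:tight}
Fix $d\ge3$ and $\sigma>1$, and consider the randomized query complexity of stretch $\sigma$ for worst case pairs in $(n,d,\lambda)$-graphs with $n$ even.
\begin{enumerate}
\item If $\lambda=\Lambda_c$ for an integer $2\le c<d/2$, it is $n^{E(\alpha,\sigma)+o(1)}$.
\item As $\lambda$ decreases to $2\sqrt{d-1}$, the exponents of the upper and lower bounds both tend to $\max\{1/2,1/\sigma\}$.
\item For every fixed $\lambda\in(2\sqrt{d-1},d)$, the two exponents differ by at most $(\sigma-1)\lg_{d-1}4$.
\end{enumerate}
\end{corollary}

We do not determine the exact exponent between consecutive values $\Lambda_c$, and our lower bounds do not cover $\lambda=2\sqrt{d-1}$ itself. Our last result shows that sublinear time for every pair, here and in~\cite{AGJL}, depends on randomness.

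\begin{theorem}\label{thm:det}
Fix $d\ge3$ and $2\sqrt{d-1}<\lambda<d$, and let $n$ be even. A deterministic algorithm that returns an $s$-$t$ path, of any length, for every $(n,d,\lambda)$-graph and every pair $s,t$, must make $\Omega(n)$ node-incidence queries.
\end{theorem}

\paragraph{Techniques.}
We grow BFS trees around $s$ and $t$ and let $f$ and $g$ be the personalized PageRank vectors of their node sets. Then $f(u)g(v)-f(v)g(u)$ is an acyclic flow from one tree to the other, and its value on an edge can be estimated by sampling. It is the net current of a random walk conditioned to go from the first tree to the second. That walk may take $\ln(n)/\gamma$ steps, but we show that after cancelling opposite traversals of each edge, at most about $\ln(n)/\theta$ remain.

Several ingredients have precedents. Net currents of conditioned walks are used in transition path theory~\cite{MSV}, and Kelner and Maymounkov~\cite{KM} route by randomly following an approximate electrical flow. Our bound on the length of the flow is modelled on the inequalities between entropy, drift and spectral radius of Gou\"ezel, Math\'eus and Maucourant~\cite{GMM}, which sharpen work of Varopoulos, Carne and Ledrappier. Certifying stretch by two disjoint balls is familiar from distance oracles~\cite{AG}.

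For the lower bounds, we attach a prescribed graph to a high girth expander, in the spirit of~\cite{AGS,AW}, and hide a shortcut by swapping two edges, as in~\cite{HHRTT}. The conference version of~\cite{AGJL} already sketches expanders with $\lambda=O(\sqrt d)$ and diameter close to $2\lg_{d-1}n$.

\paragraph{Overview.}
Section~\ref{sec:upper} describes the algorithm and proves Theorems~\ref{thm:diam} and~\ref{thm:stretch} and Corollary~\ref{cor:cond}. The central step is Lemma~\ref{lem:length}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lb} and~\ref{thm:det} and Corollary~\ref{cor:tight}.

\section{Upper Bounds}\label{sec:upper}
We work in a slightly more general setting. Let $G$ have maximum degree at most $d$. Let $P$ be a symmetric stochastic matrix whose nonzero off-diagonal entries lie on edges of $G$, and whose row $u$ can be computed from the adjacency list of $u$. Assume that on the space orthogonal to the all-ones vector $\one$, the norm of $P$ is at most $\rho$, where $1/d\le\rho<1$. Put $\gamma=1-\rho$ and $\theta=\arccosh(1/\rho)$. From $e^\theta/2\le\cosh\theta\le e^{\theta^2/2}$ we get
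\begin{equation}\label{eq:theta}
\sqrt{2\gamma}\le\theta\le\ln(2d).
\end{equation}
For an $(n,d,\lambda)$-graph with adjacency matrix $A$ we take $P=A/d$ and $\rho=\lambda/d$. Here $\lambda\ge1$, because a graph with an edge has an eigenvalue at most $-1$.

\subsection{Short Paths and Small Stretch}
Both theorems rest on a procedure for connecting two large sets.

\begin{lemma}\label{lem:sets}
Let $S$ and $T$ be disjoint, explicitly given sets of $m\geq 1$ nodes each. In expected time $(n/m)\cdot(\ln(n)/\gamma)^{O(1)}$, one can find a path from $S$ to $T$ of length at most $L$, where
\[
\theta L\le\ln(n/m)+O(\ln n/\ln\ln n).
\]
\end{lemma}

The full algorithm has an integer parameter $2\le m\le n/2$. It runs BFS from $s$ until exactly $m$ nodes have been discovered, and does the same from $t$. Call the two sets $S$ and $T$, and let $r_s,r_t\ge1$ be the depths of the two trees. If $S$ and $T$ intersect, it returns the path through a node $v\in S\cap T$ minimizing $\dist(s,v)+\dist(v,t)$. Otherwise it joins $S$ to $T$ by Lemma~\ref{lem:sets}, extends this path to $s$ and $t$ inside the trees, and removes any cycles. In both cases the output has length at most $r_s+r_t+L$. The expected time is $(m+n/m)\cdot(\ln(n)/\gamma)^{O(1)}$.

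\begin{proof}[Proof of Theorem~\ref{thm:diam}]
We bound $r_s$ by the usual Chebyshev argument. Let $r=r_s-1$, let $C_r$ be the Chebyshev polynomial of the first kind of degree $r$, and put $y=C_r(P/\rho)e_s/C_r(1/\rho)$. The vector $y$ is supported on nodes within distance $r$ of $s$, all of which lie in $S$, and its coordinates sum to $1$. We have $|C_r|\le1$ on $[-1,1]$ and $C_r(1/\rho)=\cosh(r\theta)$. By Cauchy--Schwarz,
\[
1\le m\|y\|^2\le m\left(\frac1n+\frac1{\cosh^2(r\theta)}\right).
\]
Thus $\cosh^2(r\theta)\le2m$, and so $r_s\le1+\ln(8m)/(2\theta)$. The same holds for $r_t$. With~\eqref{eq:theta}, this gives $\theta(r_s+r_t+L)\le\ln n+O(\ln n/\ln\ln n)$. Now take $m=\lceil\sqrt n\rceil$.
\end{proof}

For Corollary~\ref{cor:cond}, let $\Delta$ be the combinatorial Laplacian of $G$. Its eigenvalues lie in $[0,2d]$, and the second smallest is at least $\Phi^2/2$ by Cheeger's inequality. The proof above applies with $P=I-\Delta/(2d)$ and $\rho=1-\Phi^2/(4d)$, and~\eqref{eq:theta} gives $\theta=\Omega(\Phi)$.

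\begin{proof}[Proof of Theorem~\ref{thm:stretch}]
If $\dist(s,t)\le r_s+r_t-2$, then some node of a shortest path is within distance $r_s-1$ of $s$ and $r_t-1$ of $t$. This node is in $S\cap T$, and the output is a shortest path.

Otherwise $\dist(s,t)\ge r_s+r_t-1$, and the output has length at most $\dist(s,t)+L+1$. A ball of radius $r$ has at most $3(d-1)^r$ nodes, so $r_s,r_t\ge\lg_{d-1}(m/3)$. The output therefore has stretch $\sigma$ provided that
\[
L+1\le(\sigma-1)\left(2\lg_{d-1}(m/3)-1\right).
\]
After multiplying by $\theta$, we see that this holds once $(1+\alpha(\sigma-1))\ln m\ge\ln n+C\ln n/\ln\ln n$, for a suitable constant $C$. We may thus take $m=\lceil n^{E(\alpha,\sigma)+C/\ln\ln n}\rceil$. Since $1/2\le E(\alpha,\sigma)<1$, this lies between $\sqrt n$ and $n/2$ for large $n$, and the time bound follows.
\end{proof}

It remains to prove Lemma~\ref{lem:sets}. We first construct a short flow from $S$ to $T$, and then show how to follow it.

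\subsection{A Short Flow}
Set
\[
b=\frac{\ln\ln n}{\ln n}\le\frac12,\qquad a=\gamma b,\qquad z=1-a,\qquad p=\frac{m}{12n^{1+2b}}=\frac{m}{12n\ln^2n}.
\]
A \emph{stopped walk} moves according to $P$, and before each step it stops with probability $a$. The law of its last node is given by the symmetric matrix $Q=a\sum_{k\ge0}z^kP^k$. Let $f=Q\one_S$ and $g=Q\one_T$. Thus $f(u)$ and $g(u)$ are the probabilities that a stopped walk from $u$ ends in $S$ and in $T$, respectively, and
\begin{equation}\label{eq:pr}
zPf=f-a\one_S,\qquad zPg=g-a\one_T.
\end{equation}

Let $k_0=\lceil\ln(2n)/\gamma\rceil$. For $k\ge k_0$, every entry of $P^k$ is at least $1/n-\rho^k\ge1/(2n)$. A stopped walk takes at least $k_0$ steps with probability $z^{k_0}\ge e^{-2ak_0}\ge n^{-2b}/(2e)$. Hence, for all $u$,
\begin{equation}\label{eq:range}
p\le f(u),g(u)\le1.
\end{equation}

By the symmetry of $Q$, we may define $Z=a\sum_{u\in S}g(u)=a\sum_{u\in T}f(u)$. Then $\mu_S(u)=ag(u)\one_S(u)/Z$ and $\mu_T(u)=af(u)\one_T(u)/Z$ are probability distributions on $S$ and $T$. Our flow is
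\[
J(u,v)=\frac zZ\,P(u,v)\bigl(f(u)g(v)-f(v)g(u)\bigr).
\]
It is antisymmetric, and by~\eqref{eq:pr},
\begin{equation}\label{eq:div}
\sum_vJ(u,v)=\frac{f(u)(g(u)-a\one_T(u))-g(u)(f(u)-a\one_S(u))}{Z}=\mu_S(u)-\mu_T(u).
\end{equation}
So $J$ is a unit flow from $S$ to $T$. Write $J^+=\max\{J,0\}$.

\begin{lemma}\label{lem:length}
We have $\displaystyle\sum_{u,v}J^+(u,v)\le\ell$, where $\displaystyle\ell=\frac1\theta\left(\ln(1/p)+1+\frac{23}{\rho b}\right)$.
\end{lemma}

We take $L=\lceil\ell\rceil$, which satisfies the bound claimed in Lemma~\ref{lem:sets}.

To prove Lemma~\ref{lem:length}, we apply the spectral assumption to the vector $\varphi$ given by $\varphi(u)=\sqrt{f(u)g(u)}$. This vector is not orthogonal to $\one$, so we first bound its component along $\one$.

\begin{lemma}\label{lem:flat}
We have $\langle\varphi,\one\rangle^2/n\le23Z/a$ and $\|\varphi\|^2\le(2+\ln(1/p))\,eZ/a$.
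\end{lemma}

\begin{proof}
Let $y>0$ and $U=\{u:g(u)\ge y\}$. Stopping is memoryless, so a stopped walk that visits $U$ ends in $T$ with conditional probability at least $y$. A walk that ends in $U$ has visited $U$, and therefore $g\ge yQ\one_U$ coordinatewise. Summing over $S$ and using the symmetry of $Q$,
\begin{equation}\label{eq:weak}
y\sum_{u\in U}f(u)=y\langle\one_S,Q\one_U\rangle\le\langle\one_S,g\rangle=Z/a.
\end{equation}
Let $\psi(u)=\ln g(u)-\frac1n\sum_v\ln g(v)$, and for $j\in\mathbb Z$ let $V_j=\{u:j\le\psi(u)<j+1\}$. On $V_j$, the values of $g$ lie in an interval of the form $[y,ey)$. So~\eqref{eq:weak} gives
\begin{equation}\label{eq:level}
\sum_{u\in V_j}\varphi(u)^2\le eZ/a.
\end{equation}
By~\eqref{eq:range}, at most $2+\ln(1/p)$ of the sets $V_j$ are nonempty. This proves the second claim.

For the first claim we show that $\psi$ is concentrated. We use $zPg\le g$, then the symmetry of $P$, then $\cosh x\ge1+x^2/2$, and finally $\psi\perp\one$:
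\begin{align*}
\frac nz\ge\sum_{u,v}P(u,v)e^{\psi(v)-\psi(u)}&=\sum_{u,v}P(u,v)\cosh(\psi(v)-\psi(u))\\
&\ge n+\langle\psi,(I-P)\psi\rangle\ge n+\gamma\|\psi\|^2.
\end{align*}
Thus $\|\psi\|^2\le na/(z\gamma)=nb/z\le n$. By Cauchy--Schwarz and~\eqref{eq:level},
\[
\langle\varphi,\one\rangle^2\le\sum_u(1+\psi(u)^2)\cdot\sum_u\frac{\varphi(u)^2}{1+\psi(u)^2}\le2n\cdot\frac{eZ}{a}\cdot2\sum_{j\ge0}\frac1{1+j^2}\le\frac{23nZ}{a},
\]
since the last sum is less than $2.1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Let $h=\frac12\ln(g/f)$, so that $f=\varphi e^{-h}$ and $g=\varphi e^h$. For each ordered pair $(u,v)$, including $u=v$, put
\[
w_{uv}=\frac zZP(u,v)\varphi(u)\varphi(v),\qquad x_{uv}=|h(v)-h(u)|.
\]
Then
\begin{equation}\label{eq:sinh}
J(u,v)=2w_{uv}\sinh(h(v)-h(u)),
\end{equation}
and hence $\sum J^+(u,v)=\sum w_{uv}\sinh x_{uv}$. The convexity of $\cosh$ gives $\cosh\theta\ge\cosh x+(\theta-x)\sinh x$ for every $x$. Since $\cosh\theta=1/\rho$, it follows that
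\begin{equation}\label{eq:three}
\theta\sum_{u,v}J^+(u,v)\le\sum_{u,v}w_{uv}x_{uv}\sinh x_{uv}+\frac1\rho\sum_{u,v}w_{uv}-\sum_{u,v}w_{uv}\cosh x_{uv}.
\end{equation}
We treat the three sums in turn. By~\eqref{eq:range} we have $|h|\le\frac12\ln(1/p)$. With~\eqref{eq:sinh} and~\eqref{eq:div}, this gives
\[
\sum_{u,v}w_{uv}x_{uv}\sinh x_{uv}=\frac12\sum_{u,v}J(u,v)(h(v)-h(u))=\langle h,\mu_T-\mu_S\rangle\le\ln(1/p).
\]
The spectral assumption gives $\langle\varphi,P\varphi\rangle\le\rho\|\varphi\|^2+\gamma\langle\varphi,\one\rangle^2/n$. So by Lemma~\ref{lem:flat},
\[
\frac1\rho\sum_{u,v}w_{uv}=\frac{z}{\rho Z}\langle\varphi,P\varphi\rangle\le\frac{\|\varphi\|^2}{Z}+\frac{23}{\rho b}.
\]
Finally, $2\varphi(u)\varphi(v)\cosh x_{uv}=f(u)g(v)+f(v)g(u)$, so by~\eqref{eq:pr},
\[
\sum_{u,v}w_{uv}\cosh x_{uv}=\frac zZ\langle f,Pg\rangle=\frac{\langle f,g\rangle-a\langle f,\one_T\rangle}{Z}=\frac{\|\varphi\|^2}{Z}-1.
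\]
On substituting into~\eqref{eq:three}, the two terms $\|\varphi\|^2/Z$ cancel and the lemma follows.
\end{proof}

\subsection{Following the Flow}
We now prove Lemma~\ref{lem:sets}. Let $\outf(u)=\sum_vJ^+(u,v)$ and $\inflow(u)=\sum_vJ^+(v,u)$.

Suppose first that $J$ is known exactly. The \emph{ideal walk} starts at a node drawn from $\mu_S$. While it is at a node $u\notin T$, it moves to $v$ with probability $J^+(u,v)/\outf(u)$. By~\eqref{eq:sinh}, each step strictly increases $h$, so no node is visited twice. Let $\pi(u)$ be the probability that $u$ is visited. We claim that
\begin{equation}\label{eq:visit}
\pi(u)\le\outf(u)\qquad\text{for all }u\notin T.
\end{equation}
To see this, use induction in increasing order of $h$. By the induction hypothesis, the walk steps from $v$ to $u$ with probability at most $J^+(v,u)$. Hence $\pi(u)\le\mu_S(u)+\inflow(u)$, and this equals $\outf(u)$ by~\eqref{eq:div}.

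In particular, the ideal walk never visits a node $u\notin T$ with $\outf(u)=0$, so it always reaches $T$. Its expected length is $\sum_{u\notin T}\pi(u)$, which is at most $L$ by Lemma~\ref{lem:length}. By Markov's inequality, it reaches $T$ within $L$ steps with probability at least $1/(L+1)$.

The algorithm imitates the ideal walk using estimates of $f$ and $g$. Set
\[
\eta=\frac{a}{66(L+1)(2+\ln(1/p))},\qquad\beta=\frac1{4L(L+1)},\qquad N=\left\lceil\frac{3\ln(4(d+1)/\beta)}{\eta^2p}\right\rceil.
\]
One \emph{attempt} proceeds as follows.
\begin{enumerate}
\item Pick a uniform node of $S$ and run a stopped walk from it. Repeat until such a walk ends in $T$, and let the current node $u$ be the first node of that walk. Its distribution is exactly $\mu_S$.
\item Run $N$ fresh stopped walks from $u$ and from each of its neighbors. Let $\hat f$ and $\hat g$ be the fractions that end in $S$ and in $T$. Move to a node $v$ with probability proportional to the positive part of $P(u,v)(\hat f(u)\hat g(v)-\hat f(v)\hat g(u))$. If all these weights are zero, the attempt fails.
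\item Repeat step 2 until $T$ is reached. If this has not happened after $L$ moves, the attempt fails.
\end{enumerate}
We make independent attempts until one succeeds.

Call the estimates in an execution of step 2 \emph{accurate} if all of them have relative error at most $\eta$. There are at most $2(d+1)$ estimates. By~\eqref{eq:range} and a Chernoff bound, each has larger error with probability at most $2\exp(-\eta^2pN/3)$. So they are accurate with probability at least $1-\beta$.

Let $\hat J$ be defined like $J$, with $\hat f,\hat g$ in place of $f,g$ and with the same $Z$. Step 2 moves with probabilities proportional to $\hat J^+(u,\cdot)$. For accurate estimates, \eqref{eq:pr} gives
\[
\sum_v|\hat J^+(u,v)-J^+(u,v)|\le\frac{3\eta z}{Z}\bigl(f(u)(Pg)(u)+g(u)(Pf)(u)\bigr)\le\frac{6\eta\varphi(u)^2}{Z}.
\]
The distributions proportional to two nonnegative vectors $y,y'$ have total variation distance at most $\|y-y'\|_1/\|y\|_1$. So the actual and ideal moves from $u$ can be coupled to differ with probability at most $6\eta\varphi(u)^2/(Z\outf(u))$. This also covers the case that all weights are zero, since the bound is then at least $1$.

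Start the attempt and the ideal walk at the same node, and couple their moves in this way for as long as they agree. By~\eqref{eq:visit} and Lemma~\ref{lem:flat}, they separate within the first $L$ moves with probability at most
\[
L\beta+\sum_{u\notin T,\ \pi(u)>0}\pi(u)\frac{6\eta\varphi(u)^2}{Z\outf(u)}\le L\beta+\frac{6\eta\|\varphi\|^2}{Z}\le\frac1{4(L+1)}+\frac1{4(L+1)}.
\]
An attempt therefore succeeds with probability at least $1/(2(L+1))$.

Step 1 uses at most $1/p$ stopped walks in expectation, by~\eqref{eq:range}. The rest of an attempt uses at most $L(d+1)N$, and a stopped walk has expected length below $1/a$. Each of $L$, $1/a$ and $1/\eta$ is $(\ln(n)/\gamma)^{O(1)}$, and $1/p=12(n/m)\ln^2n$. The expected total time is thus $(n/m)\cdot(\ln(n)/\gamma)^{O(1)}$, which proves Lemma~\ref{lem:sets}.

\section{Lower Bounds}\label{sec:lower}
Fix $d$, $c$ and $\lambda$ as in Theorem~\ref{thm:lb}, and put $\kappa=(d-c)/c>1$. Constants in this section may depend on $d,c,\lambda$ and $\sigma$. We use the following known facts.

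\begin{theorem}\label{thm:known}
Fix $d\ge3$, $\varepsilon>0$ and $K$. A uniformly random $d$-regular graph on an even number $n\to\infty$ of nodes has these properties.
\begin{enumerate}
\item It is an $(n,d,2\sqrt{d-1}+\varepsilon)$-graph with probability $1-o(1)$~\cite{Friedman}.
\item Its girth exceeds $2K$ with probability bounded away from $0$~\cite{Bollobas}.
\item An algorithm making $o(\sqrt n)$ node-incidence queries returns a path between nodes $1$ and $n$ with probability $o(1)$~\cite{AGJL}.
\end{enumerate}
\end{theorem}

Call a simple graph \emph{$c$-orientable} if its maximum degree is at most $d$ and its edges can be oriented so that every in-degree is at most $c$. Both lower bounds use the fact that any such graph can be placed in an expander that is only a constant factor larger.

\begin{lemma}\label{lem:complete}
There is a constant $\xi>0$ such that the following holds for all large even $n$. Let $W\subseteq[n]$ have even size at most $\xi n$, and let $F$ be a $c$-orientable graph on $W$. Then there is an $(n,d,\lambda)$-graph on $[n]$ whose induced subgraph on $W$ is $F$. Its edges outside $F$ depend only on $W$ and on the degree in $F$ of each node.
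\end{lemma}

We derive the theorems first and prove the lemma in Section~\ref{sec:complete}.

\subsection{Paths of Small Stretch}
Parts 1 and 3 of Theorem~\ref{thm:known} give a lower bound of $\Omega(\sqrt n)$ for any stretch. To prove Theorem~\ref{thm:lb}, it remains to show a bound of $\Omega(n^{1/(1+\alpha_c(\sigma-1))})$. In our hard instance, the balls around $s$ and $t$ first grow by a factor $d-1$ per step, and then only by a factor $\kappa$.

For integers $0\le R<D$, we build a \emph{funnel} with layers $0,\dots,D$. Layers $0,\dots,R+1$ form a ball in the $d$-regular tree, whose center is the \emph{root}. Suppose layer $i$ has been built, where $R+1\le i<D$. Give each of its nodes one stub for each edge it lacks to have degree $d$. Let $k_i$ be the number of stubs, and list them node by node. Layer $i+1$ consists of $\lceil k_i/c\rceil$ new nodes, to which the stubs are attached in cyclic order. Each new node receives between $1$ and $c$ edges, and
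\[
\kappa k_i\le k_{i+1}=d\lceil k_i/c\rceil-k_i\le\kappa k_i+d.
\]
As $k_i\ge k_{R+1}=d(d-1)^{R+1}$, each new layer has at least $d$ nodes. The stubs of one node thus go to distinct nodes, and the funnel is simple. By the recurrence, it has $O((d-1)^R\kappa^{D-R})$ nodes. Orienting the edges away from the root shows that it is $c$-orientable.

Let $F$ consist of two disjoint copies of the funnel with $D=\lceil\sigma(R+1)\rceil$, with roots $s$ and $t$. Since $\kappa=(d-1)^{\alpha_c}$, the graph $F$ has $O((d-1)^{R(1+\alpha_c(\sigma-1))})$ nodes. We can therefore choose $R$ so that $F$ has at most $\xi n$ nodes and
\[
M:=d(d-1)^R=\Omega\bigl(n^{1/(1+\alpha_c(\sigma-1))}\bigr).
\]
Let $G$ be the graph that Lemma~\ref{lem:complete} gives for $F$. A path can leave a funnel only from layer $D$, so
\begin{equation}\label{eq:far}
\dist_G(s,t)\ge2D>\sigma(2R+1).
\end{equation}

Next we hide a shortcut. Let $u_iv_i$, for $i=1,\dots,M$, be the edges from layer $R$ to layer $R+1$ in the funnel of $s$, with $u_i$ in layer $R$. Let $u_i'v_i'$ be their copies in the funnel of $t$. Obtain $F_i$ from $F$, and $G_i$ from $G$, by replacing $u_iv_i$ and $u_i'v_i'$ with the \emph{new edges} $u_iu_i'$ and $v_iv_i'$.

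The graph $F_i$ is $c$-orientable. Indeed, orient the new edges as $u_i\to u_i'$ and $v_i\to v_i'$, and reverse the tree path from $t$ to $u_i'$. Every affected node then has in-degree at most $1$. Each node has the same degree in $F_i$ as in $F$, so $G_i$ is the graph that Lemma~\ref{lem:complete} gives for $F_i$. Hence $G_i$ is an $(n,d,\lambda)$-graph. Moreover $\dist_{G_i}(s,t)\le2R+1$. A path of stretch $\sigma$ in $G_i$ thus has at most $\sigma(2R+1)$ edges, and by~\eqref{eq:far} one of them is new.

Consider an algorithm as in Theorem~\ref{thm:lb} that makes at most $q$ queries. By averaging, we can fix its random choices so that it succeeds on at least $2M/3$ of the graphs $G_i$. Run it on $G$, and call an index $i$ \emph{touched} if one of $u_i,v_i,u_i',v_i'$ is queried. At most $dq$ indices are touched. For every untouched $i$, the algorithm gives the same output on $G_i$ as on $G$. Any pair of nodes is a new edge for at most $d$ indices, so this output is correct for at most $d\sigma(2R+1)$ indices. Therefore
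\[
2M/3\le dq+d\sigma(2R+1).
\]
As $R=O(\ln M)$, we get $q=\Omega(M)$. This proves Theorem~\ref{thm:lb}.

The same construction shows that the leading constant in Theorem~\ref{thm:diam} is best possible when $\lambda=\Lambda_c$ and $2\le c<d/2$. Taking $R=0$ and $D$ as large as Lemma~\ref{lem:complete} allows gives $\dist_G(s,t)\ge2\lg_\kappa n-O(1)=\ln(n)/\theta-O(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Part 1 is immediate from Theorems~\ref{thm:stretch} and~\ref{thm:lb}. Part 2 is the case $c=1$, since $\alpha_1=1$ and $\alpha$ is continuous in $\lambda$. For part 3, take the largest integer $c<d/2$ with $\Lambda_c\le\lambda$. Then $\alpha\ge\lg_{d-1}\frac{d-c-1}{c+1}$, either by the maximality of $c$ or because the right side is not positive. Hence
\[
0\le\alpha_c-\alpha\le\lg_{d-1}\left(\frac{c+1}{c}\cdot\frac{d-c}{d-c-1}\right)\le\lg_{d-1}4.
\]
The claim follows because $E(\cdot,\sigma)$ is $(\sigma-1)$-Lipschitz on $[0,\infty)$.
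\end{proof}

\subsection{Deterministic Algorithms}
We prove Theorem~\ref{thm:det} by an adversary argument, using Lemma~\ref{lem:complete} with $c=1$. The adversary maintains a forest $F$, which initially consists of the isolated nodes $s$ and $t$. When a node $v$ is queried, the adversary adds $v$ to $F$ if it is absent. It then joins $v$ to nodes not yet in $F$ until $v$ has degree $d$, and reports the edges at $v$. Thus $F$ remains a forest in which $s$ and $t$ lie in different components.

Suppose the algorithm outputs a path after $q$ queries. Some two consecutive nodes $x,y$ on it are not adjacent in $F$. Add $x$ and $y$ to $F$ as isolated nodes if they are absent, and add one more isolated node if needed to make the number of nodes even. Now $F$ has at most $(d+1)q+5$ nodes, and it is $1$-orientable. If $(d+1)q+5\le\xi n$, then $F$ is an induced subgraph of an $(n,d,\lambda)$-graph. All answers are correct for that graph, since the queried nodes already have degree $d$ in $F$. But $xy$ is not one of its edges, so the output is wrong. Hence a correct algorithm has $q=\Omega(n)$.

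\subsection{Completing a Graph to an Expander}\label{sec:complete}
\begin{proof}[Proof of Lemma~\ref{lem:complete}]
We begin with a standard bound for oriented graphs, see~\cite{Hayes}. For a real vector $x$ and an edge oriented as $u\to v$, we have $2|x_ux_v|\le x_u^2/\sqrt\kappa+\sqrt\kappa\,x_v^2$. Summing over the edges of a graph with adjacency matrix $B$, maximum degree at most $d$ and in-degrees $i_v$, we get
\begin{equation}\label{eq:orient}
|x^TBx|\le\sum_v\nu(i_v)x_v^2,\qquad\text{where }\nu(i)=i\sqrt\kappa+(d-i)/\sqrt\kappa.
\end{equation}
The function $\nu$ is strictly increasing, $\nu(c)=\Lambda_c\le\lambda$, and $\nu(1)\ge2\sqrt{d-1}$. Also $\nu(1)<\lambda$. For $c\ge2$ this follows from monotonicity, and for $c=1$ it is the assumption $\lambda>2\sqrt{d-1}$. Put $\varepsilon=(\lambda-\nu(1))/2$, and choose a positive integer $K$ with $\pi^2d/(8K^2)\le\varepsilon$.

We now construct the graph. Take $\xi\le1/2$. By parts 1 and 2 of Theorem~\ref{thm:known}, there is an $(n-|W|,d,\nu(1)+\varepsilon)$-graph $H$ on $[n]\setminus W$ of girth greater than $2K$. The number $\sum_{v\in W}(d-\deg_F(v))$ is even; call it $2k$, so that $2k\le d\xi n$. Greedily choose $k$ edges of $H$ at pairwise distances greater than $2K$. Each choice excludes only a constant number of edges, so this is possible when $\xi$ is small enough. Delete the chosen edges, and call their $2k$ endpoints \emph{ports}. Join each port to one node of $W$, in such a way that every $v\in W$ receives $d-\deg_F(v)$ ports. Together with $F$, this gives a simple $d$-regular graph $G$ that induces $F$ on $W$. The construction used only $W$ and the degrees in $F$.

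Let $W^+$ be the set of nodes within distance $K$ of $W$ in $G$. In $H$, the nodes within distance $K-1$ of a chosen edge induce a tree, and the trees of different chosen edges are disjoint and nonadjacent. So the subgraph of $G$ induced on $W^+$ consists of $F$ with a pendant tree attached through each port. Orient these trees away from $W$, and give $F$ an orientation with in-degrees at most $c$. Then nodes of $W$ have in-degree at most $c$, and nodes of $W^+\setminus W$ have in-degree $1$.

To bound the eigenvalues of the adjacency matrix $A$ of $G$, we split a vector smoothly into a part near $W$ and a part away from it. This is the IMS localization formula of spectral theory. Define
\[
\omega_v=\frac\pi2\min\left\{1,\max\left\{0,\frac{\dist_G(v,W)-1}{K}\right\}\right\}.
\]
For $x\in\mathbb R^n$, put $x_v'=x_v\cos\omega_v$ and $x_v''=x_v\sin\omega_v$. Then
\[
x^TAx-x'^TAx'-x''^TAx''=\sum_{u,v}A_{uv}x_ux_v\bigl(1-\cos(\omega_u-\omega_v)\bigr).
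\]
Along any edge we have $|\omega_u-\omega_v|\le\pi/(2K)$, and $\omega_u=\omega_v$ if the edge meets $W$. By the choice of $K$, the right side has absolute value at most $\varepsilon\sum_{v\notin W}x_v^2$.

The vector $x'$ is supported on $W^+$, so~\eqref{eq:orient} gives
\[
|x'^TAx'|\le\lambda\sum_{v\in W}x_v^2+\nu(1)\sum_{v\notin W}(x_v')^2.
\]
The vector $x''$ vanishes on $W$ and on the ports, so $G$ and $H$ induce the same graph on its support. Hence $x''^TAx''\ge-(\nu(1)+\varepsilon)\|x''\|^2$ always, and $x''^TAx''\le(\nu(1)+\varepsilon)\|x''\|^2$ whenever $\sum_vx_v''=0$.

We add the three estimates, using $(x_v')^2+(x_v'')^2=x_v^2$ and $\nu(1)+2\varepsilon=\lambda$. This gives $x^TAx\ge-\lambda\|x\|^2$ for all $x$, and $x^TAx\le\lambda\|x\|^2$ for all $x$ in a subspace of codimension at most one. By the Courant--Fischer theorem, $\lambda_n\ge-\lambda$ and $\lambda_2\le\lambda$.
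\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} R.~Agarwal and P.~B. Godfrey. Distance oracles for stretch less than 2. In \emph{SODA}, 2013.

\bibitem{AGS} N.~Alon, S.~Ganguly, and N.~Srivastava. High-girth near-Ramanujan graphs with localized eigenvectors. arXiv:1908.03694, 2019.

\bibitem{AGJL} N.~Alon, A.~Gr\o nlund, S.~F. J\o rgensen, and K.~G. Larsen. Sublinear time shortest path in expander graphs. In \emph{MFCS}, 2024. arXiv:2307.06113.

\bibitem{AW} N.~Alon and F.~Wei. The limit points of the top and bottom eigenvalues of regular graphs. arXiv:2304.01281, 2023.

\bibitem{BW} T.~Bl\"asius and M.~Wilhelm. Deterministic performance guarantees for bidirectional BFS on real-world networks. \emph{J. Comput. Syst. Sci.}, 159:103774, 2026.

\bibitem{Bollobas} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. \emph{European J. Combin.}, 1:311--316, 1980.

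\bibitem{CFM} F.~R.~K. Chung, V.~Faber, and T.~A. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. \emph{SIAM J. Discrete Math.}, 7:443--457, 1994.

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{GMM} S.~Gou\"ezel, F.~Math\'eus, and F.~Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. \emph{Groups Geom. Dyn.}, 9, 2015. arXiv:1209.3378.

\bibitem{HHRTT} B.~Haeupler, R.~Hlad\'ik, V.~Rozho\v{n}, R.~E. Tarjan, and J.~T\v{e}tek. Bidirectional Dijkstra's algorithm is instance-optimal. In \emph{SOSA}, 2025.

\bibitem{Hayes} T.~P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In \emph{FOCS}, 2006.

\bibitem{KM} J.~Kelner and P.~Maymounkov. Electric routing and concurrent flow cutting. arXiv:0909.2859, 2009.

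\bibitem{LPS} A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem{MSV} P.~Metzner, C.~Sch\"utte, and E.~Vanden-Eijnden. Transition path theory for Markov jump processes. \emph{Multiscale Model. Simul.}, 7:1192--1219, 2009.

\bibitem{PW} P.~Peng and Y.~Wang. Local computation algorithms for (minimum) spanning trees on expander graphs. arXiv:2602.07394, 2026.
\end{thebibliography}
\end{document}
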